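# A Short Proof of Submodularity for Sparse Tensor Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ortiz-Jiménez, Coutino, Chepuri, and Leus showed that Kronecker-structured samplers for tensor signals can be designed greedily with a near-optimality guarantee. Their main theorem states that the drop in frame potential caused by discarding a set of sensors is normalized, monotone, and submodular. They prove it separately for dense and diagonal cores. We give one proof of a few lines that covers both cases, every tensor order, and complex entries. It identifies the objective as a weighted coverage function and uses no matrix algebra beyond the cyclic property of the trace. The near-optimality bounds are also derived in full.

**Index Terms.** Coverage functions, frame potential, sparse sampling, submodular optimization, tensors

## I. Introduction

Antenna arrays, imaging systems, and rating databases all produce data with several indices, and recording every entry of such data is expensive. A practical alternative is to keep a few sensors in each domain and record only the entries indexed by combinations of those sensors. This is the Kronecker-structured sampling scheme of Ortiz-Jiménez *et al.* [1].

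Their design method starts from all the sensors and discards them one at a time, each time lowering the frame potential as much as possible. Its guarantee rests on a submodularity theorem. The proof in [1] follows the algebra of the signal model, with one argument for Kronecker products and a much longer one for Khatri-Rao products. The question we address is: *how much of that algebra does the theorem need?* It turns out to need only that a sample is lost exactly when one of its sensors is discarded.

## II. Preliminaries

### A. Notation

We keep the notation of [1] where possible. The symbols $\otimes$, $\odot$, and $\circ$ stand for the Kronecker, Khatri-Rao, and entrywise products. The conjugate transpose is $(\cdot)^H$ and the Frobenius norm is $\|\cdot\|_F$.

The candidate sensors of the $R$ domains form disjoint sets $\mathcal N_1,\dots,\mathcal N_R$ of sizes $N_1,\dots,N_R$. Their union $\mathcal N$ has size $N$. For $\mathcal L\subseteq\mathcal N$, we write $\mathcal L_i=\mathcal L\cap\mathcal N_i$ and $\tilde{\mathcal L}=\mathcal L_1\times\dots\times\mathcal L_R$. Thus the entries of the tensor are indexed by the tuples $a=(a_1,\dots,a_R)\in\tilde{\mathcal N}$.

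### B. Tensors

The vectorized signal is $\mathbf x=\mathbf U\mathbf g$, where $\mathbf g$ holds the unknown core. The matrix $\mathbf U$ is built from known factors $\mathbf U_i\in\mathbb C^{N_i\times K_i}$ as

$$
\mathbf U=\mathbf U_1\otimes\dots\otimes\mathbf U_R\quad\text{(dense core)},\qquad
\mathbf U=\mathbf U_1\odot\dots\odot\mathbf U_R\quad\text{(diagonal core)},
$$

with all $K_i$ equal in the second case. In both models $\mathbf U$ has one row $\mathbf u_a$ for each $a\in\tilde{\mathcal N}$. This row is the Kronecker product (dense core) or the entrywise product (diagonal core) of rows $a_1,\dots,a_R$ of the respective factors.

## III. Problem Modeling

Keeping the sensors in $\mathcal L$ replaces each $\mathbf U_i$ by its rows in $\mathcal L_i$. By the description of $\mathbf u_a$ above, in either model the sampled system matrix is

$$
\mathbf\Psi(\mathcal L)=\text{the submatrix of }\mathbf U\text{ with rows }\mathbf u_a,\ a\in\tilde{\mathcal L}. \tag{1}
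$$

Its frame potential is

$$
F(\mathcal L)=\operatorname{tr}\{\mathbf T^H\mathbf T\},\qquad \mathbf T=\mathbf\Psi^H(\mathcal L)\mathbf\Psi(\mathcal L),
$$

with $F(\mathcal L)=0$ when no row is kept. To make $F$ small, [1] chooses the set $\mathcal S$ of discarded sensors so as to maximize

$$
G(\mathcal S)=F(\mathcal N)-F(\mathcal N\setminus\mathcal S). \tag{2}
$$

For a diagonal core, [1] calls these two functions $P$ and $Q$. We use $F$ and $G$ for both models.

The main result of [1] is that $G$ is normalized, monotone non-decreasing, and submodular. It appears there as Theorem 2 for a dense core and Theorem 5 for a diagonal core.

### A. Prior art

Benedetto and Fickus [2] defined the frame potential as a sum of squared inner products over pairs of vectors. Ranieri, Chebira, and Vetterli [3] used that form to prove submodularity for $R=1$. Their computation is the direct ancestor of ours, and formula (5) below reduces to theirs when $R=1$. Tohidi *et al.* [4] wrote a modified frame potential for MIMO radar as a sum over pairs of measurements, and established submodularity on the union of two sensor sets. We have not examined their proof, and we claim no priority for the pair expansion with two domains.

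For tensors, [1] works with the Gram matrices of the factors. Its dense-core proof factorizes $F$, invokes the theorem of [3] for each factor, and distinguishes whether two sensors belong to the same domain. The same argument for $R=2$ appears in [5]. Its diagonal-core proof makes the same case distinction and also requires three lemmas, an identity for entrywise squares, and the Schur product theorem.

Later work on the dense core develops other algorithms from the factorization of $F$ [6], [7]. In [7], each factor is expanded over pairs of rows, and submodularity is quoted from [1].

Two further ingredients are classical. Weighted coverage functions are a standard example of submodularity (see [8] for the general theory). The factor $1/2$ for greedy maximization over a matroid is due to Fisher, Nemhauser, and Wolsey [9].

### B. Our contributions

We apply the pair expansion to the whole matrix (1), without splitting it into factors. This simplifies the argument in two ways.

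- *One proof for both cores.* The entries of $\mathbf U$ play no role, so the theorem holds for every complex matrix with rows indexed by $\tilde{\mathcal N}$.
- *No auxiliary results or cases.* All three properties can be read from one formula for the marginal gain. The single-domain theorem of [3] is a special case and is not assumed.

### C. Paper outline

Section IV proves the main theorem and derives the guarantees for the greedy method. Section V concludes. The classical greedy analysis is reproduced in the Appendix, so that no proof depends on a cited result.

## IV. Dense and Diagonal Core Sampling

### A. Submodular optimization

**Definition 1.** For $G:2^{\mathcal N}\to\mathbb R$, let $\Delta(x\mid\mathcal S)=G(\mathcal S\cup\{x\})-G(\mathcal S)$. The function $G$ is

- *normalized* if $G(\varnothing)=0$;
- *monotone non-decreasing* if $\Delta(x\mid\mathcal S)\ge0$ for all $x$ and $\mathcal S$;
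- *submodular* if $\Delta(x\mid\mathcal S)\ge\Delta(x\mid\mathcal S')$ whenever $\mathcal S\subseteq\mathcal S'$ and $x\notin\mathcal S'$.

Fix a sensor budget $L\le N$ and integers $0\le\beta_i<N_i$. The design problem is

$$
\underset{\mathcal S\subseteq\mathcal N}{\text{maximize}}\ \ G(\mathcal S)\quad\text{s. to}\quad|\mathcal S|\le N-L,\quad|\mathcal S_i|\le\beta_i,\ \ i=1,\dots,R. \tag{3}
$$

The constraints used in [1] for both cores, with or without slack, have this form. For example, the dense core uses $\beta_i=N_i-K_i$.

The *greedy method* starts from $\mathcal S=\varnothing$. As long as some sensor can be added to $\mathcal S$ without violating the constraints, it adds one with the largest gain $\Delta(x\mid\mathcal S)$. We denote its output by $\mathcal S_{\rm greedy}$ and an optimal solution of (3) by $\mathcal S^\star$. Their complements in $\mathcal N$ are $\mathcal L_{\rm greedy}$ and $\mathcal L^\star$.

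### B. Greedy method

#### 1) Submodularity of $G(\mathcal S)$

The following statement contains Theorems 2 and 5 of [1].

**Theorem 1.** *Let $\mathbf U$ be any complex matrix with rows indexed by $\tilde{\mathcal N}$. The function $G$ defined by (1) and (2) is normalized, monotone non-decreasing, and submodular on the subsets of $\mathcal N$.*

*Proof.* To each ordered pair $a,b\in\tilde{\mathcal N}$, including $a=b$, attach a weight and a set of sensors:

$$
w_{ab}=|\mathbf u_a\mathbf u_b^H|^2\ge0,\qquad \mathcal E_{ab}=\{a_1,\dots,a_R,b_1,\dots,b_R\}.
$$

Rows $a$ and $b$ both appear in $\mathbf\Psi=\mathbf\Psi(\mathcal L)$ exactly when $\mathcal E_{ab}\subseteq\mathcal L$. By the cyclic property of the trace,

$$
F(\mathcal L)=\operatorname{tr}\{\mathbf\Psi^H\mathbf\Psi\mathbf\Psi^H\mathbf\Psi\}=\|\mathbf\Psi\mathbf\Psi^H\|_F^2=\sum_{a,b:\ \mathcal E_{ab}\subseteq\mathcal L}w_{ab}. \tag{4}
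$$

Discarding a sensor $x$ deletes the remaining terms whose set contains $x$, so

$$
\Delta(x\mid\mathcal S)=\sum_{a,b:\ x\in\mathcal E_{ab}\subseteq\mathcal N\setminus\mathcal S}w_{ab}. \tag{5}
$$

This sum is non-negative, which gives monotonicity. Enlarging $\mathcal S$ can only remove terms from it, which gives submodularity. Finally, $G(\varnothing)=0$ by (2). ∎

In other words, $G(\mathcal S)$ is the total weight of the sets $\mathcal E_{ab}$ that $\mathcal S$ meets, so $G$ is a weighted coverage function.

**Remark.** The diagonal-core proof in [1] uses the identity $\|\mathbf A\circ\mathbf B\|_F^2=\langle\mathbf A\circ\mathbf A,\mathbf B\circ\mathbf B\rangle$ (Property 2 there). For complex matrices, the second factor of each entrywise square must be conjugated. Without this, $\mathbf A=\begin{bmatrix}1&\mathrm i\\-\mathrm i&1\end{bmatrix}$ and the all-ones matrix $\mathbf B$ give $4$ on the left and $0$ on the right. The proof above needs no adjustment for complex entries.

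#### 2) Near-optimality

We next recover Corollaries 1 and 3 of [1].

**Corollary 1.** *The greedy method satisfies $G(\mathcal S_{\rm greedy})\ge\frac12G(\mathcal S^\star)$.*

*Proof.* See the Appendix. ∎

The bounds on the frame potential itself, Theorems 3 and 6 of [1], follow from a single term of (4).

**Theorem 2.** *Let $L_{\min}=\min_{a\in\tilde{\mathcal L}^\star}\|\mathbf u_a\|_2^2$, and suppose $L_{\min}>0$. For every $K\ge1$,*

$$
F(\mathcal L_{\rm greedy})\le\gamma F(\mathcal L^\star),\qquad\gamma=\frac12\left(\frac{K\,F(\mathcal N)}{L_{\min}^2}+1\right).
$$

*Proof.* Substituting (2) into Corollary 1 gives

$$
F(\mathcal L_{\rm greedy})\le\tfrac12\big(F(\mathcal N)+F(\mathcal L^\star)\big). \tag{6}
$$

Since every $\beta_i<N_i$, there is some $a\in\tilde{\mathcal L}^\star$. By (4),

$$
F(\mathcal L^\star)\ge w_{aa}=\|\mathbf u_a\|_2^4\ge L_{\min}^2/K.
$$

Multiplying the term $F(\mathcal N)$ in (6) by $KF(\mathcal L^\star)/L_{\min}^2\ge1$ completes the proof. ∎

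In [1], $K$ is a dimension parameter of the core. Theorem 2 shows that it can be replaced by $1$. The selection over which $L_{\min}$ is taken is left unspecified in [1]. We use the optimal one, and taking the minimum over all rows of $\mathbf U$ instead only weakens the bound.

The convention of [3] is also covered. There, $L_{\min}$ is the least value of $\operatorname{tr}\{\mathbf T\}$ over feasible selections, and $K$ is the number of columns of $\mathbf U$. The required inequality $F(\mathcal L^\star)\ge L_{\min}^2/K$ then follows from Cauchy–Schwarz applied to the eigenvalues of $\mathbf T$.

#### 3) Practical considerations

The weights $w_{ab}$ serve only the analysis and never have to be computed. The implementations in [1], and their running times, are unchanged.

Formula (5) also gives a better guarantee under strong compression. Suppose the greedy method is about to discard a sensor from domain $i$, and $n$ sensors of that domain remain. Every $\mathcal E_{ab}$ meets $\mathcal N_i$, so by (4) and (5) the gains of these $n$ sensors add up to at least the current value of $F$. Any of them could be discarded at this step, so the chosen one has the largest gain among them. The step therefore multiplies $F$ by at most $(n-1)/n$. These factors telescope within each domain, giving

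$$
F(\mathcal L_{\rm greedy})\le\rho F(\mathcal N),\qquad\rho=|\tilde{\mathcal L}_{\rm greedy}|\,/\,|\tilde{\mathcal N}|.
$$

Since $G(\mathcal S^\star)\le F(\mathcal N)$, we obtain

$$
G(\mathcal S_{\rm greedy})\ge(1-\rho)\,G(\mathcal S^\star).
$$

This improves on Corollary 1 whenever fewer than half of the tensor entries are sampled. The recommender-system experiment of [1] has $\rho=1875/(943\cdot1682)$, so the factor exceeds $0.998$. Like Corollary 1, this is a guarantee on $G$ and not on the reconstruction error.

## V. Conclusions

The frame potential of a sampled tensor model is a sum of non-negative weights, one for each pair of samples, and a weight survives exactly when all the sensors of its pair are kept. This observation proves the dense-core and diagonal-core submodularity theorems of [1] together. The Kronecker and Khatri-Rao structures make the greedy method fast, but its guarantees hold without them.

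## Appendix

### A. Proof of Corollary 1

This is the argument of [9], specialized to the constraints in (3).

The greedy method runs for $M=\min\{N-L,\sum_i\beta_i\}$ steps, and $|\mathcal S^\star|\le M$. Let $s_t$ be the sensor chosen at step $t$, and let $\mathcal S^t=\{s_1,\dots,s_t\}$. The gains $g_t=\Delta(s_t\mid\mathcal S^{t-1})$ are non-negative and sum to $G(\mathcal S^M)$.

Assign distinct steps $t(x)$ to the sensors $x\in\mathcal S^\star$ as follows. First, for each domain $i$, match as many elements of $\mathcal S^\star_i$ as possible to steps with $s_t\in\mathcal N_i$. Then give the leftover elements unused steps arbitrarily, which is possible because $|\mathcal S^\star|\le M$.

Let $x\in\mathcal S^\star_i$ and $t=t(x)$. We claim that $|\mathcal S^{t-1}\cap\mathcal N_i|<\beta_i$. If $x$ was matched in the first round, this holds because step $t$ chose a sensor from $\mathcal N_i$. If $x$ was left over, then $|\mathcal S^M\cap\mathcal N_i|<|\mathcal S^\star_i|\le\beta_i$.

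Hence either $x\in\mathcal S^{t-1}$ and its gain is zero, or $x$ was a candidate at step $t$. In both cases, (5) and the greedy rule give

$$
\Delta(x\mid\mathcal S^M)\le\Delta(x\mid\mathcal S^{t-1})\le g_t.
$$

By monotonicity and submodularity,

$$
G(\mathcal S^\star)\le G(\mathcal S^M\cup\mathcal S^\star)\le G(\mathcal S^M)+\sum_{x\in\mathcal S^\star}\Delta(x\mid\mathcal S^M)\le G(\mathcal S^M)+\sum_{t=1}^Mg_t=2G(\mathcal S^M).\qquad∎
$$
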